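\documentclass[11pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\copt}{c_{opt}}
\newcommand{\im}{\operatorname{im}}

\title{\textbf{A Memory Threshold for Learning-Augmented\\ Online Sorting Into a Write-Only Array}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent In online sorting, $n$ values arrive one at a time and each is committed to a cell of an array, with the aim of keeping the total difference between neighbors small. When every value comes with a predicted cell, algorithms of Bercea \textit{et al.} and of Olson attain the optimal trade-off of $O(\frac nr)$-consistency and $O(r)$-robustness. We ask how much working memory this takes when the array can be written but not read. We prove that if a deterministic $\alpha$-consistent algorithm has $S\ge1$ bits of memory and $\alpha S=o(n)$, then its robustness is $(1-o(1))n$, asymptotically the worst that any algorithm can have. For randomized algorithms the lower bound is $(\frac12-o(1))n$. Both bounds hold even if the optimal cost is known. The threshold is tight: for integer values in $[0,n^2)$ and $\log n\le\alpha\le \frac n{\log n}$, we obtain $O(\alpha)$-consistency and $O(\alpha+\frac n\alpha)$-robustness with $O(\frac n\alpha)$ bits, without knowing the optimal cost. For such values and $\sqrt n\le r\le \frac n{\log n}$, the optimal trade-off therefore takes $\Theta(r)$ bits. For online metric TSP we obtain the same cost bounds with $O(\frac n\alpha)$ stored points and counters.
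\end{abstract}

\section{Introduction}

Online sorting was introduced by Aamand \textit{et al.}~\cite{aamand} as a tool for proving lower bounds in geometric packing. Values $x_1,\dots,x_n$ are revealed in turn, and each must be written permanently into an empty cell of an array $A$ of length $n$ before the next is seen. The finished array costs $\sum_{p=1}^{n-1}|A[p]-A[p+1]|$, and the offline optimum $\copt$ is the largest value minus the smallest. In online metric TSP, the values are points of a metric space and differences are replaced by distances.

Algorithms for these problems keep many partly filled stretches of the array open at once, and must keep track of all of them. We determine how much of this bookkeeping is necessary. We treat the array as the output of the algorithm, as when appointments are handed out or goods are sent to storage slots. Anything that the algorithm wants to consult later counts toward its memory.

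\subsection{Related Work}

An algorithm is $\rho$-competitive if its cost never exceeds $\rho\cdot\copt$. The best possible ratio is $\Theta(\sqrt n)$, both for sorting~\cite{aamand,abrahamsen} and in general metrics~\cite{bertram}. Better ratios are possible with a longer array~\cite{apv} or with recourse~\cite{dynamic}. In that literature ``space'' means the length of the array. We know of no earlier lower bound on working memory for these problems.

Bercea \textit{et al.}~\cite{bercea} supply each $x_t$ with a predicted cell $\hat i_t$, where the predictions form a permutation of $[n]=\{1,\dots,n\}$. Write $\hat c$ for the cost of obeying them, and call them \emph{perfect} if obeying them sorts the input. An algorithm is $\alpha$-consistent if it always pays at most $\alpha\hat c$, and $r$-robust if it always pays at most $r\copt$. For $\sqrt n\le r\le n$, they show that the optimal trade-off is $O(\frac nr)$-consistency with $O(r)$-robustness, using an algorithm that is told $\copt$. Olson~\cite{olson} removes this assumption by running independent copies of an $O(\sqrt m)$-competitive algorithm in $\frac{r^2}{n}$ blocks of length $m=(\frac nr)^2$. Implemented directly, these copies hold $\Theta(r)$ counters between them. The memory thus grows as the robustness guarantee weakens, although obeying the predictions takes no memory at all. It is natural to suspect that this is an artifact of running so many copies.

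The closest result to ours is the choice--memory trade-off of Alon, Gurel-Gurevich and Lubetzky~\cite{agl}. They offer each of linearly many balls $k$ independent random bins out of $n$, and show that $o(\frac nk)$ bits of memory are too few to avoid collisions. Our threshold has the same form, with $\alpha$ in the role of $k$. In our setting, however, the predictions are distinct, so collisions \emph{can} be avoided without memory. We have to show that there is essentially only one way to do so. Memory restrictions have also been studied for other learning-augmented problems, including $k$-server~\cite{lms} and smoothed online optimization~\cite{rutten}.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:lower}, concerns $\alpha$-consistent algorithms with a write-only array and $S\ge1$ bits of memory, where $\alpha S=o(n)$. Their robustness is at least $(1-o(1))n$ if they are deterministic, and at least $(\frac12-o(1))n$ if they are randomized. Every algorithm is $(n-1)$-robust, so the first constant is optimal. The second is optimal whenever $\alpha\to\infty$. The proof shows that, on perfect predictions in random order, such an algorithm essentially fills the cells dictated by one fixed relabeling of the predictions.

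Theorem~\ref{thm:upper} shows that the threshold is correct up to a constant factor, for integer values in $[0,n^2)$ and $\log n\le\alpha\le\frac n{\log n}$. It keeps Olson's blocks and supplies a new subroutine that needs only a constant number of bits, on average, for each open stretch. As a consequence, for such values and $\sqrt n\le r\le\frac n{\log n}$, the memory required is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Guarantee & Bits of memory\\
\hline
$O(n/r)$-consistent & $0$\\
$O(r)$-robust & $\Theta(n/r)$\\
both & $\Theta(r)$\\
\hline
\end{tabular}
\end{center}
Section~\ref{sec:tsp} treats online metric TSP, where we count stored points as well as bits.

\section{Online Sorting Below the Threshold}
\label{sec:lower}

An algorithm \emph{with $S$ bits of memory} has states $M_0,\dots,M_n\in\{0,1\}^S$, with $M_0$ fixed. At step $t$, the chosen cell in $[n]$ and the new state $M_t$ are arbitrary functions of
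\[
n,\quad t,\quad M_{t-1},\quad x_t,\quad \hat i_t,\quad R .
\]
Here $R$ is a random string, which is not charged to the memory and is absent if the algorithm is deterministic. Whenever the predictions form a permutation, the $n$ chosen cells must be distinct. The cost of a randomized algorithm is its expected cost on an input chosen independently of $R$. Asymptotic statements in this section hold along any infinite sequence of values of $n$.

\begin{theorem}
\label{thm:lower}
Let $\alpha,S\ge1$ satisfy $\alpha S=o(n)$. Suppose that an algorithm with $S$ bits of memory has cost at most $\alpha\copt$ whenever the predictions are perfect.
\begin{enumerate}
\item[(a)] Its robustness is at least $(\frac12-o(1))n$.
\item[(b)] If it is deterministic, its robustness is at least $(1-o(1))n$.
\end{enumerate}
This holds even if all values are integers in $[0,n^2)$ and the smallest and largest values are known in advance.
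\end{theorem}

We measure entropy $H$ with natural logarithms and write $H_b(z)=-z\ln z-(1-z)\ln(1-z)$. Elsewhere, $\log$ has base $2$. Besides the chain rule, we use three standard facts~\cite{cover}.

\begin{proposition}
\label{prop:entropy}
\leavevmode
\begin{enumerate}
\item[(i)] For a discrete random variable $Y$ and any distribution $\mu$, we have $H(Y)\le\E\ln(1/\mu(Y))$. For conditional entropy, $\mu$ may depend on the conditioning variable.
\item[(ii)] A random set $F\subseteq[n]$ satisfies $H(F)\le nH_b(\E|F|/n)$.
\item[(iii)] $\ln\binom nT\ge nH_b(T/n)-\ln(n+1)$.
\end{enumerate}
\end{proposition}

\subsection{Defining the Input}

Set
\[
K=\Big\lfloor\Big(\frac{n}{\alpha S}\Big)^{1/4}\Big\rfloor,\qquad L=KS,\qquad D=\frac{n}{KL},\qquad N=Kn .
\]
Then $K\to\infty$, $L=o(n)$, $D\ge\alpha K^2$ and $N<n^2$. We assume that $n$ is large enough that $K\ge4$.

Let $v(i)=i-1$ for $i<n$, and let $v(n)=N$. Draw a uniformly random permutation $\sigma$ of $[n]$, independently of $R$. In the \emph{honest run}, the item at step $t$ has prediction $\sigma_t$ and value $v(\sigma_t)$. These predictions are perfect, so the expected cost is at most $\alpha N$.

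Our hard inputs will begin with a prefix of the honest run. In all of them, the item with prediction $1$ keeps the value $0$ and the item with prediction $n$ keeps the value $N$. We call these two items the \emph{anchors}. They ensure that every input we use has minimum $0$, maximum $N$ and $\copt=N$.

Divide the steps into consecutive \emph{windows} of length $L$, the last possibly shorter. In the honest run, let $a(i)$ be the window in which prediction $i$ arrives, and let $f(p)$ be the window in which cell $p$ is filled. For every $i\in[n]$, let $\varphi_t(i)$ be the cell that the algorithm would choose at step $t$, from its actual state $M_{t-1}$, if it were shown value $v(i)$ with prediction $i$. This is defined even when $i$ has already arrived, since the choice of cell is a function of the arguments listed above.

\subsection{Entropy Analysis}

We first summarize the honest run using little information. Recording the state only at the boundaries of windows is a standard device from time--space trade-offs~\cite{borodin}. Let $y_p$ be the prediction of the item that ends up in cell $p$.

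\begin{claim}
\label{claim:summary}
There is a function $Z$ of $(\sigma,R)$ with $H(Z)=o(n)$ that determines the state at the start of every window, and also determines integers $\ell_1,\dots,\ell_n$ with $|y_p-D\ell_p|<D$ for all $p$.
\end{claim}
\begin{proof}
The states at the starts of windows take at most $\frac nL S=\frac nK$ bits, since $M_0$ is fixed.

Put $y_0=\ell_0=0$. For $p\ge1$, let $\delta_p$ be $(y_p-D\ell_{p-1})/D$ rounded toward zero, and let $\ell_p=\ell_{p-1}+\delta_p$. The error $\xi_p=y_p-D\ell_p$ satisfies $|\xi_p|<D$. Since $\delta_p$ and $\xi_p$ do not have opposite signs,
\[
D|\delta_p|+|\xi_p|=|y_p-D\ell_{p-1}|\le|\xi_{p-1}|+|y_p-y_{p-1}| .
\]
Sum over $p$ and use $|i-i'|\le|v(i)-v(i')|$ and $y_1\le n$. This gives
\[
\E\sum_p|\delta_p|\le\frac{n+\alpha N}{D}\le\frac{2n}{K}.
\]
Now apply Proposition~\ref{prop:entropy}(i) to each $\delta_p$, with the distribution $\mu(z)=\frac{K-1}{K+1}K^{-|z|}$ on the integers. We get
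\[
H(\ell_1,\dots,\ell_n)\le\frac{2n\ln K}{K}+n\ln\frac{K+1}{K-1}=o(n).
\]
Let $Z$ consist of these integers and the states above.
\end{proof}

The next claim is the core of the proof. Let
\[
\theta_t=\frac1n\,\big|\{i\in[n]: f(\varphi_t(i))\ne a(i)\}\big| .
\]
An algorithm that obeys the predictions has $\theta_t=0$. We show that our algorithm nearly shares this property: the cell it would offer to $i$ now is usually filled in the very window in which $i$ arrives. The argument uses the random exposure order of Radhakrishnan's proof of Br\'egman's theorem~\cite{radhakrishnan}, with real priorities as in Linial and Luria~\cite{linial}.

\begin{claim}
\label{claim:rigid}
The average $\theta=\frac1n\sum_{t=1}^n\E\,\theta_t$ is $o(1)$.
\end{claim}
\begin{proof}
Give each window $j$ a uniform priority $u_j\in[0,1]$, independently of each other and of $(\sigma,R)$. Expose the entries of $\sigma$ one window at a time in decreasing order of priority, and in order of time within each window. For a step $t$ in window $j$, let $C_t$ be the set of $i\in[n]$ such that
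\begin{equation}
\label{eq:candidate}
u_{a(i)}\le u_j,\qquad u_{f(\varphi_t(i))}\le u_j,\qquad |i-D\ell_{\varphi_t(i)}|<D .
\end{equation}
The true entry $\sigma_t$ belongs to $C_t$, by Claim~\ref{claim:summary}.

Fix the priorities. We check that $C_t$ is determined by $Z$, $R$ and the entries exposed before $\sigma_t$. Starting from the states recorded in $Z$, we can replay every window of higher priority. This tells us which predictions those windows received and which cells they filled. Replaying the exposed part of window $j$ gives $M_{t-1}$, and hence $\varphi_t$. All three conditions can then be tested. The chain rule and Proposition~\ref{prop:entropy}(i) now give, after averaging over the priorities,
\begin{equation}
\label{eq:chain}
H(\sigma\mid Z,R)\le\sum_{t=1}^n\E\ln|C_t| .
\end{equation}

Next fix $\sigma$, $R$ and $u_j=u$, and leave the other priorities random. At most $L$ indices have $a(i)=j$. Window $j$ fills at most $L$ cells, and for each of them at most $2D+1\le3D$ indices mapped to it meet the third condition of~\eqref{eq:candidate}. Thus at most $4LD=\beta n$ members of $C_t$ have $a(i)=j$ or $f(\varphi_t(i))=j$, where $\beta=4/K\le1$.

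If neither $a(i)$ nor $f(\varphi_t(i))$ equals $j$, then $i$ meets the first two conditions with probability $u$ when these two windows coincide, and with probability $u^2$ when they differ. Therefore
\[
\E\big[\,|C_t|\;\big|\;\sigma,R,u_j=u\big]\le n\big(\beta+(1-\theta_t)u+\theta_tu^2\big)=n\big(\beta+u-\theta_t\,u(1-u)\big).
\]
For each $u$, apply Jensen's inequality over the other priorities, $\sigma$, $R$ and $t$. Since $\beta+u\le2$,
\begin{align*}
\frac1n\sum_t\E\ln|C_t|
&\le\ln n+\int_0^1\ln\big(\beta+u-\theta u(1-u)\big)\,du\\
&\le\ln n+\int_0^1\ln(\beta+u)\,du-\frac\theta2\int_0^1u(1-u)\,du\\
&=\ln n-1+o(1)-\frac{\theta}{12}.
\end{align*}
On the other hand, $H(\sigma\mid Z,R)\ge\ln n!-H(Z)\ge n\ln n-n-o(n)$. Comparing the two bounds through~\eqref{eq:chain} gives $\theta=o(1)$.
\end{proof}

We now single out one of the maps $\varphi_t$. Fix a constant $\varepsilon\in(0,\frac14)$. Let $T_1$ and $T_2$ be the largest multiples of $L$ not exceeding $\varepsilon n$ and $\frac n2$, respectively. Since $T_1=(\varepsilon-o(1))n$, Claim~\ref{claim:rigid} provides a fixed step $t_0\le T_1$ with $\E\,\theta_{t_0}=o(1)$. Put $\varphi=\varphi_{t_0}$. This map is determined by $R$ and $M_{t_0-1}$, so $H(\varphi\mid R)\le S=o(n)$.

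For $T\in\{T_1,T_2\}$, let $V_T$ be the set of predictions received in the first $T$ steps, and let $P_T$ be the set of cells filled in those steps. Consider the symmetric difference
\[
F_T=V_T\mathbin{\triangle}\varphi^{-1}(P_T).
\]
Since step $T$ ends a window, every $i\in F_T$ has $f(\varphi(i))\ne a(i)$. Hence
\begin{equation}
\label{eq:few}
\E|F_T|=o(n).
\end{equation}

\begin{claim}
\label{claim:spread}
We have $H(P_{T_2})\ge n\ln2-o(n)$ and $\E\,|\im\varphi|\ge n-o(n)$.
\end{claim}
\begin{proof}
The set $V_{T_2}$ is a uniform subset of size $T_2$ and is independent of $R$, so $H(V_{T_2}\mid R)\ge n\ln2-o(n)$. It is determined by $\varphi$, $F_{T_2}$ and $P_{T_2}\cap\im\varphi$. By~\eqref{eq:few} and Proposition~\ref{prop:entropy}(ii), $H(F_{T_2})=o(n)$. It follows that
\[
H(P_{T_2}\cap\im\varphi\mid\varphi,R)\ge n\ln2-o(n).
\]
The left side is at most $H(P_{T_2})$, and it is also at most $\E\,|\im\varphi|\cdot\ln2$.
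\end{proof}

\subsection{Cost Analysis}

Claim~\ref{claim:spread} says that the filled cells look random halfway through the honest run. This is enough for part (a) of Theorem~\ref{thm:lower}. As in the prediction-free lower bounds~\cite{aamand,abrahamsen}, we finish the input with copies of an extreme value.

\begin{claim}
\label{claim:random}
On some input, the expected cost is at least $(\frac12-o(1))n\cdot\copt$.
\end{claim}
\begin{proof}
Let $J$ be the set of $p<n$ for which exactly one of $p$ and $p+1$ lies in $P_{T_2}$. The set $J$ and one further bit determine $P_{T_2}$. By Claim~\ref{claim:spread} and Proposition~\ref{prop:entropy}(ii), $H_b(\E|J|/n)\ge\ln2-o(1)$. This forces $\E|J|\ge(\frac12-o(1))n$.

Follow the honest run for $T_2$ steps, and give every later item other than the anchors the value $N$. The first $T_2$ placements are unchanged. Apart from at most four pairs that involve an anchor, each $p\in J$ now gives a pair of neighbors with one value below $n$ and the other equal to $N$. The expected cost is at least
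\[
(\E|J|-4)(N-n)\ge\big(\tfrac12-o(1)\big)nN .
\]
The input depends only on $\sigma$, so some fixed $\sigma$ attains this bound in expectation over $R$.
\end{proof}

For part (b), we use $\varphi$ to steer zeros into the even cells. The algorithm may well notice that the predictions have gone wrong. It still cannot move many zeros to odd cells, because it does not remember which odd cells are empty.

\begin{claim}
\label{claim:det}
If the algorithm is deterministic, its cost on some input is at least $(1-4\varepsilon-o(1))n\cdot\copt$.
\end{claim}
\begin{proof}
Write $V,P,F$ for $V_{T_1},P_{T_1},F_{T_1}$. Let $\gamma=T_1/n$ and $W=\{i:\varphi(i)\text{ is even}\}$. The input has three stages, in which the anchors always keep their own values.
\begin{enumerate}
\item Follow the honest run for $T_1$ steps.
\item Present the predictions of $W\setminus V$ in increasing order, with value $0$.
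\item Present all remaining predictions in increasing order, with value $N$.
\end{enumerate}
For every $\sigma$ this is a valid input. Let $Q$ be the set of cells filled in the second stage, and let
\[
G=\{i\notin W:\varphi(i)\in Q\}.
\]
We will show that $\E|G|=o(n)$.

Let $Y=(\varphi,M_{T_1})$, so that $H(Y)\le2S=o(n)$. The second stage can be replayed from $Y$ and $V\cap W$, so these determine $G$. Moreover $Q\cap P=\emptyset$, so $V\cap G\subseteq F$. By~\eqref{eq:few} and Proposition~\ref{prop:entropy}(ii), $H(V\cap G)=o(n)$.

Let $V'=V\setminus G$, and note that $V'\cap W=V\cap W$. Given $Y$, define a distribution $\mu$ on subsets of $[n]$ as follows. First include each element of $W$ independently with probability $\gamma$. Compute $G$ as though the result were $V\cap W$, taking $G=\emptyset$ if that result cannot occur together with $Y$. Then include each element outside $W\cup G$ independently with probability $\gamma$. For the actual set $V'$ we have
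\[
\mu(V')=\gamma^{|V'|}(1-\gamma)^{n-|V'|-|G|}.
\]
Since $|V'|\le\gamma n$, $\gamma\le\frac12$ and $\ln\frac1{1-\gamma}\ge\gamma$, it follows that $\ln(1/\mu(V'))\le nH_b(\gamma)-\gamma|G|$. Parts (i) and (iii) of Proposition~\ref{prop:entropy} now give
\begin{align*}
nH_b(\gamma)-\ln(n+1)\le H(V)&\le H(Y)+H(V'\mid Y)+H(V\cap G)\\
&\le nH_b(\gamma)-\gamma\,\E|G|+o(n).
\end{align*}
As $\gamma\to\varepsilon>0$, we conclude that $\E|G|=o(n)$.

Using Claim~\ref{claim:spread}, fix $\sigma$ such that $|G|+(n-|\im\varphi|)=o(n)$. Each odd cell in $Q$ lies either in $\varphi(G)$ or outside $\im\varphi$, so $Q$ contains $o(n)$ odd cells. All but $o(n)$ even cells lie in $\im\varphi$, so $|W|\ge\frac n2-o(n)$, and hence
\[
|Q|=|W\setminus V|\ge\frac n2-\varepsilon n-o(n).
\]
Thus at most $\varepsilon n+o(n)$ even cells lie outside $Q$, and at most $\varepsilon n+o(n)$ odd cells lie in $P\cup Q$. Apart from these cells and those of the two anchors, even cells hold $0$ and odd cells hold $N$. Each exceptional cell affects at most two pairs of neighbors, so the cost is at least $(1-4\varepsilon-o(1))nN$.
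\end{proof}

Since $\varepsilon$ can be arbitrarily small, Claims~\ref{claim:random} and~\ref{claim:det} prove Theorem~\ref{thm:lower}.

\section{Online Sorting At the Threshold}
\label{sec:upper}

We now show that robustness becomes available once the memory reaches the order of $\frac n\alpha$ bits, apart from terms that depend on the word size.

\begin{theorem}
\label{thm:upper}
Let $1\le\alpha\le n$, and let the values be $w$-bit integers. There is a deterministic algorithm, not told $\copt$, that is $O(\alpha)$-consistent and $O(\alpha+\frac n\alpha)$-robust and has
\[
O\Big(\frac n\alpha+\Big(1+\frac n{\alpha^2}\Big)w+\log n\Big)
\]
bits of memory. This is $O(\frac n\alpha)$ when $w=O(\log n)$ and $\log n\le\alpha\le\frac n{\log n}$.
\end{theorem}

The cost of a partly filled array counts only those pairs of neighbors that are both filled. A \emph{gap} is a maximal run of empty cells. As in~\cite{aamand,abrahamsen,bertram}, we sometimes concatenate the empty cells into a shorter virtual array and give it to another algorithm. The final cost is then at most the current cost, plus the cost of the virtual array, plus twice the diameter of the input for each gap.

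We need the following low-memory version of Bertram's algorithm. Its proof, in Section~\ref{sec:tsp}, does not depend on the other results of this section.

\begin{proposition}[Adapted from Bertram~\cite{bertram}]
\label{prop:net}
For all integers $m,q\ge1$ there is a deterministic algorithm $\textsc{Net}(m,q)$ that fills an array of length $m$ without predictions and is $O(\frac mq+q)$-competitive in every metric space. It stores $O(q)$ input points and $O(q\log(m+q))$ further bits.
\end{proposition}

Used alone, this algorithm would miss the threshold by a logarithmic factor. We remove the factor by letting about $\log m$ classes of values share one long counter, and separating those classes by a tree of short counters.

\subsection{Defining the Algorithm}

The algorithm has four layers. The first two handle small integers, which we call \emph{labels}.

\paragraph{Trees.} The algorithm $\textsc{Tree}_h$ fills an array of length $n_h=2^{h^2}$ with labels from a known interval of $2^h$ integers. For $h=0$ there is just one cell. For $h\ge1$, cut the array into $2^{2h-1}$ pieces of length $n_{h-1}$, and split the interval into halves. Each half has at most one open piece, which is run by a copy of $\textsc{Tree}_{h-1}$ and closes when full. A label goes to the open piece of its half. If there is none, the half opens the leftmost unused piece. If no unused piece is left either, all empty cells lie in the open piece of the other half. In that case we give its copy of $\textsc{Tree}_{h-1}$ a dummy label from its own half, and write the true label in the cell it chooses.

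\paragraph{Labels.} Let $m$ exceed a sufficiently large constant, and let $b=2^h$ be the least power of two that is at least $\log m$. Then $b\le n_h\le\sqrt m$. For a power of two $k$ with $b\le k\le\sqrt m$, the algorithm $\textsc{Label}(m,k)$ fills $m$ cells with labels from $\{0,\dots,k-1\}$.

Split the labels into $q=k/b$ groups of $b$ consecutive integers. Let $s$ be the largest multiple of $n_h$ that is at most $\frac mk$, so that $s\ge\frac m{2k}$. Cut the array into at most $2k$ chunks of length $s$ and a remainder shorter than $s$. Each group has at most one open chunk. It fills this chunk in consecutive pieces of length $n_h$, using a fresh copy of $\textsc{Tree}_h$ for each, and closes the chunk when it is full. A group that receives a label and has no open chunk opens the leftmost unused one. The first time that this is impossible, we concatenate the $m'$ empty cells and give the current label and all later ones to $\textsc{Net}(m',q)$.

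\paragraph{Values.} The algorithm $\textsc{Sort}(m,k)$ turns integer values into labels by doubling an estimate of the range, as in~\cite{abrahamsen}. Let $\Delta_t\ge1$ be the least power of two that exceeds $\max_{t'\le t}|x_{t'}-x_1|$. Write $x_t$ in the cell that $\textsc{Label}(m,k)$ chooses for the label
\[
\Big\lfloor k\cdot\frac{x_t-x_1+\Delta_t}{2\Delta_t}\Big\rfloor .
\]
We do not restart $\textsc{Label}$ when $\Delta_t$ changes.

\paragraph{Blocks.} Following Olson~\cite{olson}, cut $A$ into blocks of length $\min\{n,\lceil\alpha^2\rceil\}$, the last possibly shorter, and send each item to the block containing its predicted cell. Each block runs its own copy of $\textsc{Sort}$, with parameters chosen below.

\subsection{Cost Analysis}

We analyze the layers in the same order.

\begin{claim}
\label{claim:tree}
$\textsc{Tree}_h$ has cost $O(n_h)$, uses $O(2^h)$ bits, and never has more than $2^{h+1}-1$ gaps.
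\end{claim}
\begin{proof}
Let $c_h$ be its worst-case cost, so $c_0=0$. At most one piece receives dummy labels, and that piece costs at most $2^hn_{h-1}$. Every other piece costs at most $c_{h-1}$, and each boundary between pieces costs at most $2^h$. Hence
\[
\frac{c_h}{n_h}\le\frac{c_{h-1}}{n_{h-1}}+\frac{2^h}{n_{h-1}}+\frac{2^hn_{h-1}}{n_h}
=\frac{c_{h-1}}{n_{h-1}}+2^{h-(h-1)^2}+2^{1-h}.
\]
The increments have a finite sum, so $c_h=O(n_h)$.

The state consists of two states of $\textsc{Tree}_{h-1}$ and $O(h)$ bits that identify the open pieces and the first unused piece. This totals $\sum_{j=1}^h2^{h-j}O(j)=O(2^h)$ bits. The unused pieces are contiguous, so the maximum number of gaps satisfies $g_h\le2g_{h-1}+1$ with $g_0=1$.
\end{proof}

\begin{claim}
\label{claim:label}
$\textsc{Label}(m,k)$ has cost $O(m)$ and uses $O(k)$ bits.
\end{claim}
\begin{proof}
Consider the array just before $\textsc{Net}$ is called, or at the end if it is never called. A partly filled piece costs no more than a completion of it, so pairs inside pieces cost $O(m)$ in total by Claim~\ref{claim:tree}. Each boundary between pieces of one chunk costs at most $b\le n_h$, for a total of at most $m$. The boundaries between chunks cost at most $2k^2\le2m$ in total.

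At that moment $m'\le(q+1)s$, so $m'/q\le2m/k$. Each open chunk contains at most $2b$ gaps, so there are at most $2qb+1=2k+1$ gaps in all. Since labels differ by less than $k$, the rest of the run adds
\[
O\Big(\frac{m'}q+q\Big)\cdot k+O(k)\cdot k=O(m).
\]

Each group stores one tree state and $O(\log m)$ bits that locate its current piece. Together with the position of the first unused chunk, these data determine the empty cells. We keep them unchanged while $\textsc{Net}$ runs, in order to translate its choices into real cells. The total memory, including that of $\textsc{Net}$, is $O(q(b+\log m))=O(k)$ bits.
\end{proof}

\begin{claim}
\label{claim:sort}
For every $m$ and every real $k$ with $1\le k\le\sqrt m$, there is a deterministic $O(\frac mk)$-competitive algorithm for sorting $m$ integers of $w$ bits that uses $O(k+\log m+w)$ bits. It needs neither predictions nor $\copt$.
\end{claim}
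\begin{proof}
If $m$ is below the constant required by $\textsc{Label}$, fill the array from left to right. Otherwise round $k$ down to a power of two, raise it to $b$ if necessary, and run $\textsc{Sort}(m,k)$. The memory bound follows from Claim~\ref{claim:label}. If $\copt=0$ the cost is zero, so assume $\copt\ge1$. Then $\Delta_m\le2\copt$.

An \emph{epoch} is a maximal period during which $\Delta_t$ is constant. Neighbors written in the same epoch, with labels $z$ and $z'$, differ by at most $(|z-z'|+1)\cdot2\Delta_m/k$. By Claim~\ref{claim:label}, these pairs cost $O(\frac mk)\copt$ in total.

At any moment, let $\nu$ be the number of neighboring pairs with exactly one filled cell. Consider completing the run of $\textsc{Label}$ with only the label $0$, or with only the label $k-1$. The two resulting costs sum to at least $\nu(k-1)$, so Claim~\ref{claim:label} gives $\nu=O(\frac mk)$. Now charge each pair of neighbors from different epochs to the later epoch. Exactly one cell of the pair was filled when that epoch began. An epoch with $\Delta_t=\Delta$ is therefore charged for $O(\frac mk)$ pairs, each of cost at most $2\Delta$. The values of $\Delta$ sum to at most $4\copt$, which completes the proof.
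\end{proof}

For the last layer we restate Olson's analysis for a general subroutine.

\begin{proposition}[Adapted from Olson~\cite{olson}, Claims 2.2, 2.3 and 3.2]
\label{prop:blocks}
In any metric space, cut the array into $g$ blocks and send each item to the block containing its predicted cell. If each block is filled by a $\rho$-competitive algorithm, the result is $(\rho+2)$-consistent and $g(\rho+1)$-robust.
\end{proposition}
\begin{proof}
The optimal costs of the blocks sum to at most $\hat c$, and each is at most $\copt$. A boundary between blocks costs at most the diameter of the items in those two blocks. That diameter is at most $\copt$, and is also at most the cost of the predicted array across the two blocks. The latter costs sum to at most $2\hat c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\alpha\ge\sqrt n$, there is one block, and we apply Claim~\ref{claim:sort} with $m=n$ and $k=\frac n\alpha$. The result is $O(\alpha)$-competitive, and hence also $O(\alpha)$-consistent, with $O(\frac n\alpha+\log n+w)$ bits.

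If $\alpha<\sqrt n$, there are $O(\frac n{\alpha^2})$ blocks. In a block of length $m$, apply Claim~\ref{claim:sort} with $k=\sqrt m$. Each block is then $O(\alpha)$-competitive and uses $O(\alpha+w)$ bits. Summing gives the memory bound, and Proposition~\ref{prop:blocks} gives $O(\alpha)$-consistency and $O(\frac n\alpha)$-robustness.
\end{proof}

\begin{corollary}
\label{cor:main}
Let the values be integers in $[0,n^2)$, and let $\sqrt n\le r\le\frac n{\log n}$. For deterministic and randomized algorithms alike, the memory needed to be $O(\frac nr)$-consistent and $O(r)$-robust is $\Theta(r)$ bits. The memory needed to be $O(r)$-robust alone is $\Theta(\frac nr)$ bits.
\end{corollary}
\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:upper} with $\alpha=\frac nr$ and $\alpha=r$, respectively. For the lower bounds, the cost on perfect predictions is at most $\alpha\copt$ with $\alpha=O(\frac nr)$ and $\alpha=O(r)$, respectively. The robustness is $o(n)$ in both cases, so Theorem~\ref{thm:lower} rules out $\alpha S=o(n)$ along every subsequence. Hence $S=\Omega(\frac n\alpha)$.
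\end{proof}

Finally, we show that the constant $\frac12$ in Theorem~\ref{thm:lower} cannot be raised.

\begin{claim}
If $\alpha\to\infty$ and $\alpha=o(n)$, then for large $n$ there is a randomized algorithm with no memory that is $\alpha$-consistent and $(\frac12+o(1))n$-robust.
\end{claim}
\begin{proof}
Use blocks of length $\lfloor\alpha\rfloor$, the last possibly shorter. Let $R$ specify a uniformly random permutation of the cells of each block, and apply it to the predictions. In a block of $m\ge2$ items, any real threshold separates at most $m^2/4$ of the $\binom m2$ pairs. It therefore separates at most $m/2$ of the $m-1$ neighboring pairs in expectation. Integrating over thresholds shows that the block is $\frac m2$-competitive. Proposition~\ref{prop:blocks}, whose proof also holds in expectation, gives consistency $\frac\alpha2+2\le\alpha$ and robustness $\lceil n/\lfloor\alpha\rfloor\rceil(\frac\alpha2+1)=(\frac12+o(1))n$.
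\end{proof}

\section{Online Metric TSP With Bounded Memory}
\label{sec:tsp}

The line is a metric space, so Theorem~\ref{thm:lower} applies to any algorithm for online metric TSP in general metrics. For upper bounds, we let the algorithm store input points and query distances among the stored points and the current one. We first supply the algorithm of Proposition~\ref{prop:net}. Bertram~\cite{bertram} chooses a covering radius from a spanning tree of the points seen so far. We instead use a doubling rule in the spirit of Charikar \textit{et al.}~\cite{charikar}, which needs only $O(q)$ points.

\subsection{Defining the Algorithm}

Round $q$ down to a power of two. For $j=0,\dots,\log q$, phase $j$ of $\textsc{Net}(m,q)$ has parameter $q_j=q/2^j$ and works on the virtual array of the $m_j$ cells that are still empty. It cuts this array into $4q_j$ chunks whose lengths differ by at most one. Each chunk is filled from left to right, and a chunk of length zero counts as full. The phase continues as long as more than $q_j$ chunks are not full. After the last phase, the remaining cells are filled from left to right.

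A phase maintains a radius $\lambda$, initially $0$, and at most $q_j$ centers, initially none. It also tracks the largest distance $\Delta$ from its first point to any point it has received, including the current one. When a point $x$ is farther than $\lambda$ from every center, there are two cases.
\begin{itemize}
\item If there are fewer than $q_j$ centers, $x$ becomes a center.
\item Otherwise, let $\lambda'$ be the least pairwise distance among $x$ and the centers. Start a new epoch: set $\lambda=\max\{2\lambda',\Delta/q_j\}$, release all chunks, and make $x$ the only center.
\end{itemize}
Every point is then given to a center within distance $\lambda$ and written in the chunk held by that center. If the center holds no chunk, or its chunk is full, it first takes a chunk that is neither full nor held. Such a chunk exists because more than $q_j$ chunks are not full.

\subsection{Cost Analysis}

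\begin{proof}[Proof of Proposition~\ref{prop:net}]
Consider phase $j$. Centers are more than $\lambda$ apart, so $\lambda'>\lambda$ and the radius at least doubles with each new epoch. A path through the $q_j+1$ points that define $\lambda'$ has length at least $q_j\lambda'$, so $q_j\lambda'\le\copt$. Since also $\Delta\le\copt$, we always have $\lambda\le2\copt/q_j$.

Within an epoch, a chunk is used by at most one center. Neighbors in a chunk that come from the same epoch are therefore at distance at most $4\copt/q_j$, which contributes $O(m_j/q_j)\copt$ in total.

For each epoch, a chunk has at most one pair of neighbors that joins a point of that epoch to a point of an earlier one. In the last epoch this pair costs at most $\copt$. In any other epoch it costs at most twice the value of $\Delta$ when the next epoch starts, which is at most $2q_j$ times the next radius. The radii sum to at most $4\copt/q_j$, so these pairs cost at most $9\copt$ per chunk.

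The boundaries between chunks, and the at most $q_j$ gaps that the phase leaves, add $O(q_j)\copt$. Thus phase $j$ accounts for $O(m_j/q_j+q_j)\copt$. When it ends, at most $m_j/4+q_j$ cells are empty. Hence
\[
\frac{m_{j+1}}{q_{j+1}}\le\frac12\cdot\frac{m_j}{q_j}+2,\qquad\text{and so}\qquad\frac{m_j}{q_j}\le2^{-j}\frac mq+4 .
\]
Summing over the phases gives $O(\frac mq+q)\copt$. The last phase has $q_j=1$, so at most $\frac mq+4$ cells remain after it, and they fit within the same bound.

The algorithm stores the current centers, a constant number of further points and bits that specify $\lambda$ and $\Delta$, and the chunk held by each center. It also keeps one counter for each of the fewer than $8q$ chunks of all phases, and one for the final cells. These counters suffice to translate virtual cells into real ones.
\end{proof}

\begin{claim}
For every $1\le\alpha\le n$, online metric TSP has a deterministic $O(\alpha)$-consistent and $O(\alpha+\frac n\alpha)$-robust algorithm that is not told $\copt$. It stores $O(\frac n\alpha)$ points and $O(\frac n\alpha\log n)$ further bits.
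\end{claim}
\begin{proof}
If $\alpha\ge\sqrt n$, run $\textsc{Net}(n,\lceil n/\alpha\rceil)$, which is $O(\alpha)$-competitive. Otherwise use the $O(\frac n{\alpha^2})$ blocks of Section~\ref{sec:upper}, and run $\textsc{Net}(m,\lceil\sqrt m\,\rceil)$ in a block of length $m$. Each block is $O(\alpha)$-competitive and stores $O(\alpha)$ points and $O(\alpha\log n)$ bits. Proposition~\ref{prop:blocks} gives the cost bounds.
\end{proof}

\section{Closing Remarks}

With a write-only array, memory that grows linearly in $r$ is inherent in the optimal trade-off. In the range of Corollary~\ref{cor:main}, the $\Theta(r)$ counters of the block algorithm can be compressed to $\Theta(r)$ bits. With $o(r)$ bits and the same consistency, a deterministic algorithm is asymptotically no more robust than one that trusts the predictions outright.

Two questions remain. First, our upper bound stores a reference value for every block, and this term dominates when $\alpha$ is smaller than the word size. Can it be removed? Second, our lower bound relies on the algorithm being unable to inspect the array. How does the threshold change if it may read a few cells before each placement?

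\end{document}
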